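\documentclass{amsart}
\usepackage{amsmath,amssymb}

\renewcommand{\phi}{\varphi}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\lolli}{\multimap}
\newcommand{\sneg}{{\sim}}
\newcommand{\tr}{\mathsf{t}}
\newcommand{\fa}{\mathsf{f}}
\newcommand{\MALL}{\ensuremath{\mathsf{MALL}}}
\newcommand{\Ab}{\ensuremath{\mathsf{A}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Abelian logic and majority voting]{Abelian logic is the strongest extension of linear logic with Mix that is safe for majority voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majority voting among classical reasoners is consistent when its outcome is read in additive linear logic. We ask how strong the logic of the group can be made. We consider all axiomatic extensions of classical multiplicative-additive linear logic, without additive units, and voting rules that apply the same winning coalitions to every additive formula. For extensions that prove Mix, and any fixed number $n\geq5$ of voters, majority voting is consistent if and only if the logic is contained in Abelian logic, the logic of the ordered group of integers. In that case the consistent rules are exactly those that accept only what some fixed weighted majority accepts. In every other extension with Mix, a consistent rule lets two voters jointly block every proposal. Abelian logic is also complete for majority outcomes when abstention is allowed. Without Mix there is no effective criterion: it is undecidable whether a finitely axiomatised extension makes majority voting consistent, and even whether it is itself consistent.
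\end{abstract}

\maketitle

\section{Introduction}

A group can be treated as an agent only if its attitudes meet some standard of rationality. Groups that decide by majority fail the standard of classical logic \cite{LP}. Porello \cite{P13,Pcoll} proposed to keep the majority rule and change the standard. The individuals still reason classically, the connectives in the outcome of the vote are read as the additives of linear logic, and the group combines accepted propositions by means of the multiplicatives. The majority is then consistent. The reason is that minimally inconsistent sets of additive formulas have two elements, and any two majorities overlap.

This gives a standard that the majority meets, but a weak one. The question behind the proposal is how much rationality a majoritarian group can have. Which reasoning principles may be added? Is there a strongest admissible logic? Does that logic single out the majority among other procedures?

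We answer these questions for all axiomatic extensions of classical multiplicative-additive linear logic, \MALL, that satisfy Mix. This principle says that two inconsistent bodies of judgments are still inconsistent when put together. The answer is Abelian logic \Ab, which Meyer and Slaney \cite{MS} and Casari \cite{Casari} introduced for unrelated purposes. Call a rule \emph{safe} for a logic if its outcome on classical voters is always consistent in that logic. Our rules are monotone and use the same winning coalitions for every proposition. We prove the following.

\begin{enumerate}
\item For a logic $L$ with Mix and any fixed $n\geq5$, the majority of $n$ voters is safe if and only if $L\subseteq\Ab$. If $L\not\subseteq\Ab$, every safe rule has two voters who can jointly block everything (Theorem~\ref{thm:main}, Corollary~\ref{cor:quota}). The bound five is optimal.
\item Among all extensions of \MALL, with or without Mix, \Ab\ is the greatest one whose safe rules are exactly those contained in a weighted majority rule (Corollary~\ref{cor:greatest}).
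\item A finite set of additive formulas is consistent in \Ab\ if and only if it can be carried by majority in an electorate that may abstain (Theorem~\ref{thm:complete}). This extends to attitudes with a serial Kripke semantics (Theorem~\ref{thm:modal}).
\item With Mix, the safety of the majority of $n\geq5$ voters in a finitely axiomatised logic is coNP-complete. Without Mix it is undecidable (Theorem~\ref{thm:undec}).
\end{enumerate}

The main point is the necessity in (1). A single axiom that fails in the integers, whatever its form, produces a discursive dilemma for five voters.

The closest work is Porello's \cite{P13,Pnc,Pcoll}, which examines particular logics and fragments in turn. The intuitionistic calculus with strong negation of \cite{Pcoll} is replaced here by the classical calculus of \cite{P13}. The two-formula argument of those papers is an instance of the median property \cite{NPu}. That property fails in \Ab, so safety has a different explanation here. In the general frameworks of \cite{Dietrich,EPZ}, individuals and group share one monotonic logic.

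The arithmetic of majorities that we use is known. It underlies the characterisation of weighted voting by trades \cite{TZ}, the description of majority outcomes by convex hulls \cite{NPi}, and the coherence criterion of Moss and Pedersen \cite{MP}. We claim no novelty for those duality arguments. Counter machines were encoded in linear logic in \cite{LMSS}, and used to obtain undecidable substructural logics in \cite{GS}. Undecidable properties of modal calculi are treated in \cite{CZ}. To our knowledge, both the maximality of Abelian logic and the undecidability of consistency for extensions of \MALL\ are new.

Section 2 recalls the paradox, and Sections 3 and 4 fix the logics and the model of aggregation. Section 5 gives the positive results for Abelian logic, and Section 6 shows that they cannot be improved. Section 7 turns to corporate attitudes and Section 8 concludes. The undecidability proof is in the Appendix.

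\section{The doctrinal paradox}

Three judges vote on $p$, on $q$, and on the negation of their conjunction. We write $1$ for acceptance and $-1$ for rejection.

\begin{center}
\begin{tabular}{crrr}
 & $p$ & $q$ & $\neg(p\wedge q)$\\ \hline
judge 1 & $1$ & $1$ & $-1$\\
judge 2 & $1$ & $-1$ & $1$\\
judge 3 & $-1$ & $1$ & $1$\\ \hline
margin & $1$ & $1$ & $1$
\end{tabular}
\end{center}

All three propositions are carried, and they are classically inconsistent. Now read conjunction as minimum, negation as change of sign, and the combination of premises as addition. A list of premises is then inconsistent if its sum can never be positive. The list above is not of this kind, since every row has sum $1$. This is no accident: if every column has a positive sum, then so does some row. We shall see that, in the presence of Mix, a logic can guarantee the consistency of the majority only by respecting this arithmetic.

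\section{Background on Substructural Logics}

Formulas are built from atoms and the multiplicative units $\tr,\fa$ by means of $\otimes,\lolli,\with,\oplus$ \cite{Girard}. We put $\sneg\phi=\phi\lolli\fa$.

An \emph{algebra} is an involutive commutative residuated lattice $(A,\wedge,\vee,\cdot,\to,\tr,\fa)$. That is, $(A,\wedge,\vee)$ is a lattice, $(A,\cdot,\tr)$ is a commutative monoid, $xy\leq z$ is equivalent to $y\leq x\to z$, and $\neg x=x\to\fa$ satisfies $\neg\neg x=x$. Products distribute over joins, the De Morgan laws hold, and $\neg\fa=\tr$. Valuations interpret $\otimes,\lolli,\with,\oplus$ by $\cdot,\to,\wedge,\vee$. A formula $\phi$ is valid in an algebra if $\tr\leq h(\phi)$ for every valuation $h$.

\MALL\ is the set of formulas valid in all algebras. A \emph{logic} is a set of formulas that contains \MALL\ and is closed under substitution, modus ponens, and the rule from $\phi$ and $\psi$ to $\phi\with\psi$. It is \emph{consistent} if it omits some formula. We write $\phi_1,\dots,\phi_k\vdash_L\psi$ if $(\phi_1\otimes\dots\otimes\phi_k)\lolli\psi$ is in $L$. We use three standard facts \cite{GJKO}.

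\begin{itemize}
\item[(F1)] The algebras that validate a logic $L$ form a variety $\V(L)$, and $L$ is the set of formulas valid in all of them.
\item[(F2)] Let $d\leq\tr$. The relation ``$d^bx\leq y$ and $d^by\leq x$ for some $b\geq1$'' is a congruence that identifies $d$ with $\tr$.
\item[(F3)] In a subdirectly irreducible algebra, $x\vee y=\tr$ implies $x=\tr$ or $y=\tr$.
\end{itemize}

\emph{Abelian logic} \Ab\ is the set of formulas valid in the algebra $\Z$ of integers, in which $\wedge$ and $\vee$ are minimum and maximum, the product is $x+y$, the implication is $y-x$, and $\tr=\fa=0$.

\emph{Mix} is the axiom $\fa\lolli\tr$ \cite{FR}. It is equivalent to $\fa\cdot\fa\leq\fa$, and hence to the rule from $\Gamma\vdash\fa$ and $\Delta\vdash\fa$ to $\Gamma,\Delta\vdash\fa$. It holds in \Ab\ and in every logic with weakening. A weaker condition is enough for our proofs.

\begin{definition}
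A logic $L$ is \emph{mixing} if $\V(L)$ satisfies $\fa^m\leq\tr$ for all sufficiently large $m$.
\end{definition}

Since $\fa^{m-1}\leq\tr$ implies $\fa^m\leq\fa$, for a mixing logic we can fix $r\geq1$ such that
\begin{equation}\label{eq:r}
\fa^m\leq\tr\wedge\fa\qquad\text{for all }m\geq r.
\end{equation}

\section{A model of Judgment Aggregation}

A formula is \emph{additive} if it is built from atoms by $\sneg,\with,\oplus$. Classical valuations evaluate additive formulas by reading these connectives as negation, conjunction and disjunction. Thus we identify a classical formula with its additive translation in the sense of \cite{Pcoll}.

Let $N=\{1,\dots,n\}$ be the set of voters. A \emph{profile} $\mathbf J=(v_1,\dots,v_n)$ is a list of classical valuations. A \emph{rule} is a non-empty, upward closed family $\W$ of non-empty subsets of $N$, the \emph{winning} coalitions. Its outcome is
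\[
\W(\mathbf J)=\{\phi\text{ additive}\mid \{i\mid v_i\models\phi\}\in\W\}.
\]

\begin{definition}
A set $\Gamma$ is \emph{inconsistent in $L$} if $\phi_1,\dots,\phi_k\vdash_L\fa$ for some $k\geq1$ and some $\phi_1,\dots,\phi_k\in\Gamma$, repetitions allowed. A rule $\W$ is \emph{safe for $L$} if $\W(\mathbf J)$ is consistent in $L$ for every profile $\mathbf J$.
\end{definition}

We need the following properties of rules.
\begin{itemize}
\item $\W$ is \emph{proper} if any two winning coalitions meet.
\item $\W$ is \emph{complete} if, for every $S\subseteq N$, either $S$ or $N\setminus S$ is winning.
\item $\W$ is \emph{majoritarian} if there are weights $w_i\geq0$ such that every winning coalition has more than half of the total weight. A complete majoritarian rule is thus a weighted majority rule.
\item A \emph{blocking pair} is a set of at most two voters that meets every winning coalition. If $\W$ is complete, a blocking pair is itself winning.
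\end{itemize}

The outcome of a safe and complete rule is deductively closed as well. Indeed, if an additive consequence $\psi$ of accepted formulas were not accepted, then $\sneg\psi$ would be, and the outcome would be inconsistent.

Safety reduces to an algebraic condition. Call elements $x_1,\dots,x_n$ of an algebra \emph{orthogonal} if $x_ix_j\leq\fa$ whenever $i\neq j$. A \emph{transversal product} for a list of coalitions $S_1,\dots,S_k$ is a product $x_{i_1}\cdots x_{i_k}$ with $i_j\in S_j$ for all $j$.

\begin{lemma}\label{lem:red}
$\W$ is unsafe for $L$ if and only if there is a list $S_1,\dots,S_k$ of winning coalitions, $k\geq1$, such that every transversal product is at most $\fa$, for all orthogonal elements of all algebras in $\V(L)$.
\end{lemma}

\begin{proof}
Suppose that such a list exists. Take atoms $p_1,\dots,p_n$, and let $v_i$ make only $p_i$ true. Let $\gamma_i$ be the $\with$-conjunction of $p_i$ and all $\sneg p_j$ with $j\neq i$, and put $\phi_j=\bigoplus_{i\in S_j}\gamma_i$. The supporters of $\phi_j$ are the members of $S_j$, so $\phi_j$ is accepted. Under any valuation $h$, the elements $h(\gamma_i)$ are orthogonal, since $h(\gamma_i)\leq h(p_i)$ and $h(\gamma_j)\leq\neg h(p_i)$ for $j\neq i$. By distribution, $h(\phi_1)\cdots h(\phi_k)$ is the join of the transversal products. Hence $\phi_1,\dots,\phi_k\vdash_L\fa$.

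Conversely, let $\phi_1,\dots,\phi_k\vdash_L\fa$, where each $\phi_j$ is supported by a winning coalition $S_j$ in some fixed profile. Given orthogonal $x_1,\dots,x_n$, put $h(p)=\bigvee\{x_i\mid v_i\models p\}$ if some voter accepts $p$, and $h(p)=\bigwedge_i\neg x_i$ otherwise. For every additive $\phi$ we have
\[
v_i\models\phi\ \Rightarrow\ x_i\leq h(\phi),\qquad\qquad v_i\not\models\phi\ \Rightarrow\ x_i\leq\neg h(\phi).
\]
For atoms this follows from orthogonality, and the inductive steps follow from involution and the De Morgan laws. So every transversal product is at most $h(\phi_1)\cdots h(\phi_k)\leq\fa$.
\end{proof}

The formulas in the first half of the proof are classically contingent, and a repeated formula $\phi$ can be replaced by $\phi\with\phi$, and so on. So nothing changes if agendas are finite sets without tautologies or contradictions, as in \cite{Pcoll}.

\begin{lemma}\label{lem:pair}
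A product of $2m$ factors from an orthogonal family, in which no index occurs more than $m$ times, is at most $\fa^m$.
\end{lemma}

\begin{proof}
Sort the factors by index and pair the $j$th with the $(j+m)$th. The two indices in each pair differ.
\end{proof}

We also use Ville's theorem of the alternative. For an integer matrix $B$, either $Bw$ is positive in every coordinate for some non-negative integer vector $w$, or $m^{\top}B\leq0$ for some non-zero, non-negative integer vector $m$.

\section{A possibility result for Abelian logic}

\begin{theorem}\label{thm:sound}
If $L\subseteq\Ab$, then every majoritarian rule is safe for $L$.
\end{theorem}

\begin{proof}
Let $h_i$ be the valuation in $\Z$ that sends an atom to $1$ if voter $i$ accepts it, and to $-1$ otherwise. The same description then holds for all additive formulas. If $\phi$ is accepted by the rule, then $\sum_iw_ih_i(\phi)>0$. If $\phi_1,\dots,\phi_k\vdash_L\fa$, then $\sum_jh_i(\phi_j)\leq0$ for every $i$, and so $\sum_j\sum_iw_ih_i(\phi_j)\leq0$. Hence the $\phi_j$ cannot all be accepted.
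\end{proof}

There is a converse once voters may abstain. A \emph{partial valuation} is a valuation in $\Z$ that gives atoms the values $1$, $0$ or $-1$. On additive formulas it follows the strong Kleene tables. A finite list of partial valuations \emph{carries} $\phi$ if more of them give $\phi$ the value $1$ than the value $-1$.

\begin{theorem}\label{thm:complete}
A finite non-empty set $\Gamma$ of additive formulas is consistent in \Ab\ if and only if some finite list of partial valuations carries every member of $\Gamma$.
\end{theorem}

\begin{proof}
The direction from right to left is the computation in the previous proof, with all weights equal to $1$.

Suppose that no list carries $\Gamma$. Apply Ville's theorem to the matrix whose columns are the finitely many vectors $(u(\phi))_{\phi\in\Gamma}$, for $u$ a partial valuation. We obtain integers $m_\phi\geq0$, not all zero, with $\sum_\phi m_\phi u(\phi)\leq0$ for every partial $u$.

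For $s\geq1$, let $\sigma_s(z)$ be the sign of $z$ if $|z|\geq s$, and $0$ otherwise. Then $z=\sum_s\sigma_s(z)$, and $\sigma_s$ commutes with minimum, maximum and negation. So, for any valuation $h$ in $\Z$, the map $\sigma_s\circ h$ agrees with a partial valuation on additive formulas. Summing over $s$ gives $\sum_\phi m_\phi h(\phi)\leq0$. Therefore $\Gamma$ is inconsistent in \Ab.
\end{proof}

\section{An impossibility result outside Abelian logic}

\subsection{The role of Mix}

The mixing condition has an exact meaning in terms of voting.

\begin{theorem}\label{thm:mix}
A logic $L$ is mixing if and only if every rule that is safe for $L$, on any finite set of voters, is majoritarian.
\end{theorem}

\begin{proof}
Let $L$ be mixing and let $\W$ be a rule that is not majoritarian. Apply Ville's theorem to the matrix whose entry at $(S,i)$, for $S\in\W$, is $1$ if $i\in S$ and $-1$ otherwise. We obtain a non-empty list of winning coalitions such that every voter belongs to at most half of them. Repeat the list $2r$ times, with $r$ as in \eqref{eq:r}, and call its new length $2m$. By Lemma~\ref{lem:pair}, every transversal product is at most $\fa^m\leq\fa$. By Lemma~\ref{lem:red}, $\W$ is unsafe.

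Now suppose that $L$ is not mixing. The set $E$ of those $m\geq1$ for which $\V(L)$ satisfies $\fa^m\leq\tr$ is closed under addition and is not cofinite. So some $d\geq2$ divides all its members. Define a rule $\W_d$ as follows. The voters are the $d$-element subsets $T$ of $\{1,\dots,2d\}$. A coalition wins if it includes one of the sets $C_j=\{T\mid j\in T\}$. Every voter belongs to exactly half of $C_1,\dots,C_{2d}$, so $\W_d$ is not majoritarian.

Suppose that $\W_d$ is unsafe, and take a list of length $k$ as in Lemma~\ref{lem:red}. By shrinking its members, we may assume that it consists of $m_j$ copies of $C_j$, for each $j$. Fix a voter $T$, let $T'$ be its complement, and put $\alpha_T=\sum_{j\in T}m_j$. For any element $x$, assign $x$ to $T$, $\neg x$ to $T'$, and $x\wedge\neg x$ to every other voter. This family is orthogonal. Choose $T$ from $C_j$ when $j\in T$, and $T'$ otherwise. We find that $\V(L)$ satisfies
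\[
x^{\alpha_T}(\neg x)^{k-\alpha_T}\leq\fa.
\]

If $\alpha_T=0$, then $y^k\leq\fa$ for all $y$. Taking $y=\tr$ and $y=\fa^2$ gives $\tr\leq\fa$ and $\fa^2\leq\fa^{2k}\leq\fa$. Then $1\in E$, which is impossible. So $\alpha_T\geq1$, and $x=\fa$ gives $\fa^{\alpha_T-1}\leq\tr$. Hence $\alpha_T\equiv1\pmod d$ for every $T$. Exchanging one element of $T$ shows that all the $m_j$ are congruent modulo $d$. But then $\alpha_T\equiv dm_1\equiv0\pmod d$, a contradiction.
\end{proof}

The rule $\W_2$ is proper, but it is unsafe for \Ab. So the overlap of winning coalitions does not suffice for consistency in Abelian logic.

\subsection{Maximality of Abelian logic}

We first show that any failure of the arithmetic of $\Z$ can be amplified without bound.

\begin{lemma}\label{lem:amp}
Let $L$ be mixing and $L\not\subseteq\Ab$. For every $R$ there are integers $\ell,m\geq1$ with $\ell\geq Rm$ such that, in all algebras of $\V(L)$,
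\[
\tr\leq e\ \text{ and }\ ey\leq\fa\qquad\text{imply}\qquad e^\ell y^m\leq\fa.
\]
\end{lemma}

\begin{proof}
By hypothesis $\Z\notin\V(L)$. In the free algebra of $\V(L)$ on one generator $x$, put $e=x\vee\tr$ and $d=(e\cdot\neg e)\wedge\tr$. Pass to the quotient given by (F2). There, by \eqref{eq:r},
\[
\tr\leq e\cdot\neg e\leq\fa\leq\fa^r\leq\tr.
\]
So in the quotient $\fa=\tr$, and $e$ is invertible with inverse $\neg e$. If $e>\tr$ there, the powers $e^j$, $j\in\Z$, form a strictly increasing chain with $e^i\to e^j=e^{j-i}$. They would then form a subalgebra isomorphic to $\Z$. Hence $e=\tr$ in the quotient, and $ed^b\leq\tr$ holds in the free algebra for some $b\geq1$. By freeness, throughout $\V(L)$,
\begin{equation}\label{eq:b}
e\cdot\big((e\cdot\neg e)\wedge\tr\big)^b\leq\tr\qquad\text{for all }e\geq\tr.
\end{equation}

Now let $\tr\leq e$ and $ey\leq\fa$, so that $y\leq\neg e$. By \eqref{eq:r} we have both $(ey)^{r+1}\leq(e\cdot\neg e)\fa^r\leq e\cdot\neg e$ and $(ey)^{r+1}\leq\tr$. By \eqref{eq:b}, $e(ey)^{(r+1)b}\leq\tr$. Multiply by $ey\leq\fa$ and put $c=(r+1)b+1$. This gives
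\[
e^{c+1}y^c\leq\fa.
\]
Thus the pair $(e^{c+1},y^c)$ satisfies the same hypotheses as $(e,y)$. After $s$ iterations we obtain the conclusion with $\ell=(c+1)^s$ and $m=c^s$. The ratio $\ell/m$ tends to infinity with $s$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $L$ be a mixing logic.
\begin{enumerate}
\item If $L\subseteq\Ab$, a rule is safe for $L$ if and only if it is majoritarian.
\item If $L\not\subseteq\Ab$, every rule that is safe for $L$ has a blocking pair.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) combines Theorems~\ref{thm:sound} and~\ref{thm:mix}.

For (2), let $\W$ have no blocking pair. In particular $n\geq3$. Take $\ell$ and $m$ from Lemma~\ref{lem:amp} with $\ell\geq2|\W|m$, and put $K=2r(m+1)$. Form the list that contains each winning coalition exactly $K$ times. Its length $k=K|\W|$ is even, and
\[
r\leq k/2\leq r\ell.
\]
Let $\pi$ be a transversal product of orthogonal elements $x_1,\dots,x_n$. By Lemma~\ref{lem:red}, it suffices to prove $\pi\leq\fa$. Any two voters are avoided by some winning coalition, so
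\begin{equation}\label{eq:avoid}
\text{for any $a,j\in N$, at least $K$ factors of $\pi$ have an index outside $\{a,j\}$.}
\end{equation}

If no index occurs more than $k/2$ times, then $\pi\leq\fa^{k/2}\leq\fa$ by Lemma~\ref{lem:pair}. So assume that an index $a$ occurs $\alpha>k/2$ times. Put
\[
P=\bigvee\{x_ix_j\mid i,j,a\text{ pairwise distinct}\},\qquad y=P^r,\qquad e=\bigvee_{s=0}^{r}x_a^{2s}.
\]
By orthogonality, $P\leq\fa$ and $x_a^2P\leq\fa^2$. Therefore $x_a^{2s}P^r\leq\fa^{r+s}\leq\fa$ for $0\leq s\leq r$. Thus $\tr\leq e$ and $ey\leq\fa$, and Lemma~\ref{lem:amp} gives $e^\ell y^m\leq\fa$. We divide the factors of $\pi$ into three groups.

\emph{First group.} By \eqref{eq:avoid}, as long as fewer than $K$ factors have been removed, two distinct indices other than $a$ are still present. Since $2rm<K$, we can remove $rm$ pairs of factors, each pair having two distinct indices other than $a$. Their product is at most $P^{rm}=y^m$.

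\emph{Second group.} There remain $\rho=k-\alpha-2rm$ factors with an index other than $a$. By \eqref{eq:avoid} we have $\rho\geq K-2rm=2r$, and clearly $\rho<\alpha$. Pair each of these factors with a copy of $x_a$. The product of these pairs is at most $\fa^\rho\leq\tr$.

\emph{Third group.} There remain $\alpha-\rho=2\alpha-k+2rm$ copies of $x_a$. This number is even and at most $k\leq2r\ell$. It is therefore a sum of $\ell$ even numbers between $0$ and $2r$, so the product of these copies is at most $e^\ell$.

Altogether, $\pi\leq y^m\cdot\tr\cdot e^\ell\leq\fa$.
\end{proof}

The \emph{quota rule} with threshold $q$ makes a coalition winning when it has at least $q$ members. If $n/2<q\leq n-2$, it is majoritarian and has no blocking pair.

\begin{corollary}\label{cor:quota}
Let $L$ be mixing and $n/2<q\leq n-2$. The quota rule with threshold $q$ is safe for $L$ if and only if $L\subseteq\Ab$. In particular, this holds for the strict majority of any $n\geq5$ voters.
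\end{corollary}

For a finite set of axioms added to \MALL\ with Mix, safety of these rules therefore amounts to the validity of the axioms in $\Z$. That problem is coNP-complete \cite{Weisp}. The next corollary makes no assumption on the logic.

\begin{corollary}\label{cor:greatest}
The safe rules of a logic $L$ are exactly the majoritarian ones if and only if $L$ is mixing and $L\subseteq\Ab$. Hence \Ab\ is the greatest logic with this property.
\end{corollary}

\begin{proof}
If the safe rules are the majoritarian ones, then $L$ is mixing by Theorem~\ref{thm:mix}, and $L\subseteq\Ab$ by Corollary~\ref{cor:quota} with $n=5$ and $q=3$. The converse is Theorem~\ref{thm:main}(1).
\end{proof}

The bound $q\leq n-2$ is optimal. Take a cyclic group $\{1,g,g^2\}$, ordered as an antichain, and add a least and a greatest element. Let the least element absorb every element, and let the greatest absorb all the others. With $\tr=\fa=1$, this is an algebra whose logic $L$ has Mix. Since $\V(L)$ is locally finite, $\Z\notin\V(L)$.

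For $n\geq3$, the quota $n-1$ is nevertheless safe for $L$. Given a list of winning coalitions, choose two voters $a,b$ in the first one. Put $x_a=g$ and $x_b=g^{-1}$, and assign the least element to the other voters. Every coalition in the list contains $a$ or $b$. Consider two transversal products that use only these voters and differ only in the first factor. They are distinct elements of the group, so they are not both below $\fa$. By Lemma~\ref{lem:red} the rule is safe. In particular, Corollary~\ref{cor:quota} fails for the majority of three or four voters.

\subsection{Logics without Mix}

For arbitrary logics, no effective test can replace Corollary~\ref{cor:quota}. The following is proved in the Appendix.

\begin{theorem}\label{thm:undec}
From a two-counter machine $M$ one can compute a finite axiomatisation over \MALL\ of a logic $L_M$, contained in classical logic, with these properties.
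\begin{enumerate}
\item If $M$ halts on empty counters, then $L_M$ is classical logic.
\item Otherwise, every proper rule is safe for $L_M$, and $L_M\not\subseteq\Ab$.
\end{enumerate}
Hence, for each $n\geq5$, it is undecidable whether the majority of $n$ voters is safe for a given finitely axiomatised logic. It is also undecidable whether a finitely axiomatised logic is consistent.
\end{theorem}

\section{Corporate attitudes}

The results of Section 5 extend to a single corporate agent with beliefs, obligations and actions. Add a modality $\Box$ for each attitude, and allow the modalities in additive formulas. Fix a non-empty class $\mathcal K$ of Kripke frames with a serial relation for each modality.

An \emph{integer model} on such a frame assigns to each atom a bounded function from worlds to $\Z$. The connectives are evaluated pointwise, and the value of $\Box\phi$ at a world is the minimum of the values of $\phi$ at its successors. This is the integer version of the semantics of \cite{DMS}. Let $\Ab(\mathcal K)$ consist of the formulas that are non-negative at all worlds of all these models, and define consistency as before.

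The set $\Ab(\mathcal K)$ is closed under replacement of equivalents and contains
\begin{gather*}
(\Box\phi\with\Box\psi)\lolli\Box(\phi\with\psi),\qquad \Box(\phi\with\psi)\lolli\Box\phi,\\
(\Box\phi\otimes\Box\psi)\lolli\Box(\phi\otimes\psi).
\end{gather*}
It contains $\Box\phi\lolli\Box\Box\phi$ if the relevant relation is always transitive, and $\Box\phi\lolli\phi$ if it is always reflexive.

A \emph{classical voter} is now a world of a model, on a frame in $\mathcal K$, whose atoms take the values $\pm1$. A \emph{partial voter} may use $0$ as well. The group accepts $\Box\phi$ when a winning coalition holds the corresponding attitude towards $\phi$.

\begin{theorem}\label{thm:modal}
The outcome of a majoritarian rule on classical voters is consistent in $\Ab(\mathcal K)$. A finite non-empty set of additive modal formulas is consistent in $\Ab(\mathcal K)$ if and only if it is carried by some finite list of partial voters.
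\end{theorem}

\begin{proof}
In a model with atomic values $\pm1$, every additive modal formula takes its classical value. So the proof of Theorem~\ref{thm:sound} applies. Each map $\sigma_s$ is monotone, and hence commutes with the minimum over successors. So the proof of Theorem~\ref{thm:complete} applies too.
\end{proof}

In \cite{Pcoll} it is suggested that a corporate agent must give up the additive combination axiom. In the present setting it can keep it. The inference that must be withheld is the propositional one from the separate premises $\Box p$ and $\Box q$ to $\Box p\with\Box q$. Moreover, the witnesses for Theorem~\ref{thm:main} contain no modalities. So no choice of modal principles can make the majority of five or more voters safe over a mixing propositional logic that is not contained in \Ab.

\section{Conclusion}

Among the extensions of classical linear logic with Mix, there is a strongest standard of rationality that a majority of five or more classical reasoners always meets, and it is Abelian logic. It admits exactly the majoritarian rules, and it describes exactly the majority outcomes of electorates that may abstain. Outside it, every safe and complete rule has a winning coalition of at most two voters. If Mix is dropped, safety is undecidable.

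We have assumed commutativity, an involutive negation, and rules that treat all propositions alike. It remains to determine how much of Theorem~\ref{thm:main} survives without these assumptions, and which rules with a blocking pair are safe for a given mixing logic outside \Ab.

\appendix
\section{Undecidability}

We prove Theorem~\ref{thm:undec}. Axioms are closed under substitution, so atoms cannot stand for the states of a machine. We use formulas without atoms instead. The first step is to find algebras in which fixed formulas of this kind denote arbitrarily prescribed sets.

\subsection{Naming sets}

Let $G$ be an abelian group and $D\subseteq G$. For $X,Y\subseteq G$, put $X\Rightarrow Y=\{g\mid g+X\subseteq Y\}$. The Chu construction \cite{Barr} yields an algebra $C(G,D)$. Its elements are the pairs $(X,X')$ of subsets of $G$ with $X+X'\subseteq D$. They are ordered by inclusion in the first coordinate and by reverse inclusion in the second. The operations are
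\begin{gather*}
(X,X')\wedge(Y,Y')=(X\cap Y,\ X'\cup Y'),\qquad \neg(X,X')=(X',X),\\
(X,X')\cdot(Y,Y')=\big(X+Y,\ (X\Rightarrow Y')\cap(Y\Rightarrow X')\big),\\
\tr=(\{0\},D),\qquad\fa=(D,\{0\}),
\end{gather*}
with $x\vee y=\neg(\neg x\wedge\neg y)$ and $x\to y=\neg(x\cdot\neg y)$. The least element is $(\emptyset,G)$.

Given $A_1,\dots,A_m\subseteq\Z^3$ with $m\geq1$, put $\nu=5^{2m+1}$, $a_j=5^{2j-1}+1$ and $b_j=5^{2j}+1$. Define
\begin{equation}\label{eq:D}
G=\Z^3\times\Z/\nu\Z,\qquad D=\{(0,1),(0,2)\}\cup\bigcup_{j=1}^m A_j\times\{a_j,b_j\}.
\end{equation}
We call the last coordinate the \emph{degree}. For $A\subseteq\Z^3$, write $[A]=(A\times\{0\},\emptyset)$.

\begin{lemma}\label{lem:name}
From $m$ alone one can compute formulas $\tau_1,\dots,\tau_m$ without atoms such that, for all $A_1,\dots,A_m$, the value of $\tau_j$ in $C(G,D)$ is $[A_j]$.
\end{lemma}

\begin{proof}
Let $z=(0,1)\in G$. Modulo $5$, every element of $D$ has degree $1$, except $2z$, which has degree $2$. The elements of $D+D$ have degree $2$, $3$ or $4$ modulo $5$. Hence $D\cap(D+D)=\{2z\}$. Since $D$ has at least two elements, $D\Rightarrow Y$ is empty whenever $Y$ is a singleton. So $\fa^2=(D+D,\emptyset)$, and $\kappa=\fa\wedge\fa^2$ equals $(\{2z\},\{0\})$. By induction, for $s\geq1$,
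\[
\kappa^s=(\{2sz\},\{-2(s-1)z\}),\qquad\text{and hence}\qquad\fa\kappa^s=(D+2sz,\emptyset).
\]
As $\nu$ is odd, we can compute $s,s'\geq1$ with $2s\equiv-a_j$ and $2s'\equiv-b_j$ modulo $\nu$. Let $\tau_j$ be the formula for $\fa\kappa^s\wedge\fa\kappa^{s'}$. Its value is
\[
\big((D-a_jz)\cap(D-b_jz),\ \emptyset\big).
\]

It remains to show that $(a_j,b_j)$ is the only pair of degrees occurring in $D$ whose difference is $b_j-a_j=4\cdot5^{2j-1}$ modulo $\nu$. The degrees are among $1$, $2$ and $5^i+1$ for $1\leq i\leq2m$. Their differences are smaller than $\nu/2$ in absolute value, so we may compute in the integers. A non-zero difference involving the degree $2$ is not divisible by $5$. Any other non-zero difference involving the degree $1$ is odd. Finally, $5^i-5^{i'}=4\cdot5^{2j-1}$ forces $i'=2j-1$ and $i=2j$. So the intersection above is $A_j\times\{0\}$.
\end{proof}

The following are immediate from the definitions.
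\begin{itemize}
\item $[A]\leq[B]$ if and only if $A\subseteq B$, and $\tr\leq[A]$ if and only if $0\in A$.
\item $[A]\wedge[B]=[A\cap B]$.
\item $[A]\cdot[B]=[A+B]$ whenever $B\neq\emptyset$.
\item $[\emptyset]\cdot[\emptyset]$ is the least element.
\end{itemize}

\subsection{Encoding a machine}

Let $M$ be a deterministic two-counter machine with initial state $q_0$ and halting state $q_h$. Every other state $q$ has one instruction. An \emph{increment} adds $1$ to counter $i$ and passes to $q'$. A \emph{test} passes to $q'$ if counter $i$ is zero, and otherwise subtracts $1$ from it and passes to $q''$. It is undecidable whether $M$ halts on empty counters \cite{Minsky}.

Apply Lemma~\ref{lem:name} with $m$ equal to the number of states plus nine. Set $\tau_1$ aside. Give the other formulas the names $u_i,d_i,o_i,y_i$, for $i=1,2$, and $q$, for each state $q$. Let $\theta_M$ be the $\with$-conjunction of the following inequalities, each read as an implication, where $p$ is an atom.
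\begin{enumerate}
\item[(M1)] $\tr\leq q_0$ and $\tr\leq u_id_i$.
\item[(M2)] $\tr\leq o_i$, and $o_iu_j\leq o_i$ for $j\neq i$.
\item[(M3)] $u_i\leq y_i$, and $y_iu_j\leq y_i$ for $j=1,2$.
\item[(M4)] $qu_i\leq q'$, for each increment.
\item[(M5)] $q\wedge o_i\leq q'$ and $(q\wedge y_i)d_i\leq q''$, for each test.
\item[(M6)] $q_hq_h\leq p$.
\end{enumerate}

\begin{lemma}\label{lem:halt}
If $M$ halts, then every formula is valid in every algebra that validates $\theta_M$.
\end{lemma}

\begin{proof}
For $c\in\mathbb N^2$, write $u^c=u_1^{c_1}u_2^{c_2}$ and $d^c=d_1^{c_1}d_2^{c_2}$. Let $\varepsilon_1,\varepsilon_2$ be the unit vectors. By (M2), $u^c\leq o_i$ if $c_i=0$. By (M3), $u^c\leq y_i$ if $c_i>0$.

We claim that $u^c\leq q$ for every reachable configuration $(q,c)$. This holds initially by (M1). It is preserved by increments and by successful zero tests, by (M4) and (M5). For a decrement, (M1) and (M5) give
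\[
u^{c-\varepsilon_i}\leq u^cd_i\leq(q\wedge y_i)d_i\leq q''.
\]
If $M$ halts with counters $c$, then $\tr\leq(u^cd^c)^2\leq q_hq_h(d^c)^2$. For any element $x$, (M6) gives $q_hq_h\leq(d^c)^2\to x$. Hence $\tr\leq x$ for all $x$.
\end{proof}

\begin{lemma}\label{lem:nohalt}
If $M$ does not halt, then some algebra $C$ with more than one element validates $\theta_M$, and every proper rule is safe for every logic valid in $C$.
\end{lemma}

\begin{proof}
Identify $\Z^2$ with $\Z^2\times\{0\}\subseteq\Z^3$. Take $A_1=\{(0,0,2)\}$, and choose the other sets in \eqref{eq:D} so that, in $C=C(G,D)$,
\begin{gather*}
u_i=[\{\varepsilon_i\}],\qquad d_i=[\{-\varepsilon_i\}],\qquad q=[\{c\mid(q,c)\text{ is reachable}\}],\\
o_i=[\{c\in\mathbb N^2\mid c_i=0\}],\qquad y_i=[\{c\in\mathbb N^2\mid c_i>0\}].
\end{gather*}
Every product in (M1)--(M5) has a factor $u_i$ or $d_i$, which names a non-empty set. So these inequalities reduce to the corresponding statements about sets of vectors, which are true. Since $q_h=[\emptyset]$, (M6) holds as well.

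Let $S_1,\dots,S_k$ be winning coalitions of a proper rule. By Lemma~\ref{lem:red}, it suffices to find orthogonal elements of $C$ with a transversal product that is not below $\fa$.

Suppose first that $k\neq2$. Put $g=((0,0,1),3)\in G$. Then $2g\in D$, because $a_1=6$. Also $kg\notin D$, because the third coordinate of every element of $D$ is $0$ or $2$. The element $x=(\{g\},\{g\})$ of $C$ satisfies $x=\neg x$. So assigning $x$ to every voter gives an orthogonal family. Every transversal product is $x^k$, whose first coordinate $\{kg\}$ is not included in $D$. Thus $x^k\not\leq\fa$.

If $k=2$, choose $a\in S_1\cap S_2$. Assign $\fa$ to $a$, and $\fa\wedge\tr$ to the other voters. This family is orthogonal and has the transversal product $\fa^2$. We have $\fa^2\not\leq\fa$, because $(0,3)$ belongs to $D+D$ but not to $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Lemmas~\ref{lem:halt} and~\ref{lem:nohalt}, the logic axiomatised by $\theta_M$ is consistent exactly when $M$ does not halt. This proves the last assertion.

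Let $\beta$ be the $\with$-conjunction of the weakening and contraction axioms, written with atoms other than $p$. It axiomatises classical logic over \MALL. Let $L_M$ be axiomatised by
\[
(\theta_M\with\tr)\oplus(\beta\with\tr).
\]
This formula is valid in every algebra that validates $\theta_M$ or $\beta$. In particular, $L_M$ is contained in classical logic. By (F3), and because the two disjuncts share no atom, every subdirectly irreducible member of $\V(L_M)$ validates $\theta_M$ or $\beta$.

If $M$ halts, Lemma~\ref{lem:halt} shows that all these members validate $\beta$. So $L_M$ is classical logic. By Corollary~\ref{cor:quota}, the majority of $n\geq5$ voters is then unsafe.

If $M$ does not halt, then $L_M$ is valid in the algebra of Lemma~\ref{lem:nohalt}. So every proper rule, and in particular the majority rule, is safe for it. Finally, both $\beta$ and (M6) fail in $\Z$, so $L_M\not\subseteq\Ab$.
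\end{proof}

\end{document}
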